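# Beyond Uniform Binning: The Minimum Multi-Coset Rate for Correlation Reconstruction With Known Bands

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider mutually uncorrelated users that occupy disjoint frequency or angular bands of normalized widths $W_1\ge\dots\ge W_K$. The Fourier coefficients inside a band may be correlated arbitrarily. Uniform binning reconstructs the periodogram of such a signal at a compression rate of at least $\sqrt{W_1}$. We show that, when the band edges are known at the reconstruction stage, the infimum of the rates at which the entire correlation matrix is identifiable is

$$\rho^*=\max\Big\{W_1+W_2,\ \sqrt{W_1^2+\dots+W_K^2}\Big\}.$$

For long records, no linear sampler does better, and ordinary multi-coset sampling comes arbitrarily close. One coset pattern serves all band plans with a given bound on $\rho^*$. If only the periodogram is wanted, no fixed selection of samples improves on $\rho^*$ by more than a factor $\sqrt2$, and none improves on it for $K\le4$. These are identifiability results: our pattern has a very long period, and we have no useful bound on its noise amplification.

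## I. Introduction

Second-order statistics can often be recovered from far fewer samples than the signal itself, because $m$ samples provide $m^2$ correlations. This applies both to an antenna array observing an angular spectrum at many time instants (problem P1) and to many sensors observing a frequency spectrum (problem P2).

Ariananda, Romero, and Leus [1] treat P1 and P2 together. Their main example consists of uncorrelated users in disjoint bands, with no stationarity assumed inside a band. They use $N$ equal bins, each at least as wide as the widest band, and show that $M$ out of $N$ cosets identify the periodogram exactly when they form a circular sparse ruler. For narrower bins, they resort to several groups of sensors with different patterns. We ask how far a *single* pattern can compress when the bin size is unrestricted.

For reconstruction of the signal, the answer is the Landau rate $\sum_kW_k$ [2]. It is approached by multi-coset sampling [3], and by sets that do not depend on the band positions [4]. For power spectra, sub-Nyquist schemes are given in [5]–[7], and optimal rates for linear families of Toeplitz correlation matrices are derived in [8]. Unlike [5]–[8], we allow arbitrary correlation within each band. The cyclic spectrum of real multiband signals is recovered in [9] at $8/5$ of the Landau rate, again with bins at least as wide as the widest band. Unlike our reconstruction, [1] and [9] do not use the band positions.

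Counting unknowns does not settle our question, because correlations are observed only on the Cartesian square of the sampling set. Obstructions caused by such product structure are known in stochastic operator sampling [10]. The two necessary conditions behind $\rho^*$ also have counterparts for extremal quantum measurements [11]. Our main task is to prove that they are asymptotically sufficient, even for a sampler that can only discard samples.

The contributions are as follows.

- We determine the minimum rate for correlation reconstruction for every known band plan, and show that analog combining offers no rate advantage over coset selection.
- We construct a coset pattern that does not depend on the number, positions, or individual widths of the bands.
- For a known band plan, we determine the minimum rate of sample selection for the periodogram to within $\sqrt2$, and exactly for up to four users. It is strictly below the rate of [1] whenever $W_1\le1/4$, and the ratio is unbounded.

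The proof borrows a dimension count from Schofield [12], the folded Wronskian of Guruswami and Kopparty [13], and a localization argument in the manner of Landau [2]. The use of subspace inequalities to pass between generic and specific matrices is related to [14] and to [15], which also treats tensor codes. The added difficulty here is that one and the same set of Fourier rows must act on both sides of the correlation matrix.

Section II gives the model. Section III presents the lower bounds and the pattern, Section IV analyzes the performance, and Section V evaluates examples. Section VI concludes, and the appendices contain the main proofs.

*Notation:* We write $\mathrm e(t)=\exp(2\pi\sqrt{-1}\,t)$ and $\mathbb Z_n=\{0,\dots,n-1\}$, with addition modulo $n$. Frequencies are taken modulo one.

## II. System Model

### A. Model Description and Problem Statement

The Nyquist-rate record at one sensor, or one snapshot of the full array, is

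$$x[s]=\sum_{\vartheta\in\Theta}X(\vartheta)\,\mathrm e(\vartheta s),\qquad s\in\mathbb Z_{\tilde N},$$

where $\Theta=\{0,1/\tilde N,\dots,1-1/\tilde N\}$ and the $X(\vartheta)$ are zero-mean random variables. Let $\mathbf R$ have entries $\mathbb E[X(\vartheta)X^*(\vartheta')]$. Up to scale, its diagonal is the expected periodogram.

*Definition 1:* A *band plan* $\mathcal B$ is a family of disjoint half-open arcs $\mathcal B_1,\dots,\mathcal B_K$ of widths $W_1\ge\dots\ge W_K>0$. With $W_2=0$ if $K=1$, we set

$$\rho^*(\mathcal B)=\max\{W_1+W_2,\ \|W\|_2\}.\tag{1}$$

*Assumption 1:* The $(\vartheta,\vartheta')$ entry of $\mathbf R$ vanishes unless $\vartheta=\vartheta'$ or both frequencies lie in the same band. Otherwise, $\mathbf R$ is an arbitrary positive semidefinite matrix.

This is the multiband example of [1] on the discrete Fourier grid. It includes additive white noise of unknown power, and adjacent bands may touch.

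A *linear sampler* is an $m\times\tilde N$ matrix $\boldsymbol\Phi$ applied to the vector of all $X(\vartheta)$. Its rate is $m/\tilde N$, and the same matrix is used for every record. A *point sampler* returns $m$ of the values $x[s]$. A *multi-coset sampler* with $\tilde N=NL$ and pattern $\mathcal M\subset\mathbb Z_N$ returns those with $s\bmod N\in\mathcal M$. Its rate is $M/N$, where $M=|\mathcal M|$.

*Definition 2:* A sampler *identifies* $\mathbf R$, or the periodogram, if $\boldsymbol\Phi\mathbf R\boldsymbol\Phi^H$ and $\mathcal B$ determine $\mathbf R$, or its diagonal, for all $\mathbf R$ satisfying Assumption 1.

*Remark 1:* Equivalently, every complex matrix $\mathbf C$ with the support in Assumption 1 and $\boldsymbol\Phi\mathbf C\boldsymbol\Phi^H=\mathbf 0$ is zero, or has zero diagonal. Indeed, splitting $\mathbf C$ into Hermitian and skew-Hermitian parts reduces the claim to Hermitian $\mathbf C$. Then $\mathbf I+\epsilon\mathbf C$ satisfies Assumption 1 for small $\epsilon$.

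*Problem Statement:* Find the infimum of the rates at which identification is possible for arbitrarily large $\tilde N$.

### B. Coset Correlation Matrices

Consider a multi-coset sampler and $\vartheta\in\Theta\cap[0,1/N)$. Let $\mathbf x(\vartheta)=[X(\vartheta+j/N)]_{j\in\mathbb Z_N}$, and let $\mathbf y(\vartheta)$ have entries

$$\frac1L\sum_{l=0}^{L-1}x[s+lN]\,\mathrm e(-\vartheta(s+lN)),\qquad s\in\mathcal M.$$

Then $\mathbf y(\vartheta)=\mathbf A\mathbf x(\vartheta)$ with $\mathbf A=[\mathrm e(js/N)]_{s\in\mathcal M,\,j\in\mathbb Z_N}$. Hence

$$\mathbb E[\mathbf y(\vartheta)\mathbf y^H(\vartheta')]=\mathbf A\mathbf R_{\vartheta\vartheta'}\mathbf A^H,\qquad \mathbf R_{\vartheta\vartheta'}=\mathbb E[\mathbf x(\vartheta)\mathbf x^H(\vartheta')].\tag{2}$$

The matrices $\mathbf R_{\vartheta\vartheta'}$ together contain all entries of $\mathbf R$. In [1], $N\le1/W_1$ makes $\mathbf R_{\vartheta\vartheta}$ diagonal. We take $N$ much larger.

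## III. Compression and Reconstruction

### A. Limits on the Compression

The following bounds are proved in Appendix A.

**Theorem 1.** *Let Assumption 1 hold, and let $d_k=|\mathcal B_k\cap\Theta|$, with $d_2=0$ if $K=1$.*

1. *A linear sampler that identifies the periodogram has $m\ge d_1+d_2$.*
2. *A linear sampler that identifies $\mathbf R$ has $m^2\ge\sum_kd_k^2$.*
3. *A point sampler that identifies the periodogram has $m^2\ge\frac12\sum_kd_k(d_k+1)$.*

Our main result matches the first two bounds.

**Theorem 2.** *For every $0<\rho<1$ and $\epsilon>0$, there are $N$ and $\mathcal M\subset\mathbb Z_N$ with $M/N\le\rho+\epsilon$ and the following property. For every $L\ge1$ and every known band plan with $\rho^*(\mathcal B)\le\rho$, the multi-coset sampler with pattern $\mathcal M$ identifies $\mathbf R$ under Assumption 1.*

### B. The Coset Pattern

We may assume $\rho+\epsilon<1$. For an integer $\kappa\ge2$, put

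$$q=\kappa^4,\qquad p_0=\lceil\rho q\rceil+2\kappa^3,\qquad p=p_0+2\kappa^2.$$

Choose $\kappa$ so large that $(p+3)/q\le\rho+\epsilon$. Next, put

$$r=8q^4,\qquad n_a=q^{2a+1},\qquad m_a=(p+1)n_a/q,\qquad a=1,\dots,r.$$

Let $N=r\ell$, where $\ell$ is a large multiple of $n_r$, to be fixed in Lemma 4. Divide $\mathbb Z_N$ into consecutive segments $\mathcal S_1,\dots,\mathcal S_r$ of length $\ell$, and define

$$\Lambda_a=\{s\in\mathbb Z_N: s\bmod n_a<m_a\},\qquad \mathcal M_0=\bigcup_{a=1}^r(\Lambda_a\cap\mathcal S_a),$$

$$\mathcal M_1=\{s\in\mathbb Z_N: s\bmod q^2<q\ \text{ or }\ q\mid s\},\qquad \mathcal M=\mathcal M_0\cup\mathcal M_1.\tag{3}$$

Thus $\mathcal M_0$ samples in bursts with duty cycle $(p+1)/q$, and the burst length grows geometrically from one segment to the next. The set $\mathcal M_1$ repeats a circular sparse ruler of nested type [16] and has density below $2/q$. Hence $M/N\le\rho+\epsilon$.

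### C. Identifiability

We will show that the correlations between two burst sequences of very different periods determine $\mathbf R$. All but a fraction $1/r$ of the pairs of segments are of this kind, so $\mathcal M_0$ leaves only a small null space. The ruler $\mathcal M_1$ removes what remains. We first simplify the band plan (Appendix B).

**Lemma 1.** *If $\rho^*(\mathcal B)\le\rho$, the circle has a partition $\mathcal A$ into $J$ arcs $[\xi_k,\xi_{k+1})$, each of length at least $\kappa^{-2}$, such that every band lies in one arc, $3\le J\le\kappa^2$, and $\rho^*(\mathcal A)\le\rho+2/\kappa$.*

Extend the endpoints by $\xi_{k+J}=\xi_k+1$, let $i_k=\lfloor q\xi_k\rfloor$, and define

$$G_k^+=\{i_k,\dots,i_{k+1}+1\}\subset\mathbb Z_q,\qquad \mathcal E=\bigcup_{k=1}^JG_k^+\times G_k^+.\tag{4}$$

The symmetric set $\mathcal E$ is a slightly enlarged picture of the support of $\mathbf R$ at resolution $1/q$. When $q\mid n$, we call $c(j)=\lfloor qj/n\rfloor$ the *cell* of $j\in\mathbb Z_n$.

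*Definition 3:* Let $q$ divide $n$ and $n'$. An $n\times n'$ matrix $\mathbf C$ is an *$\mathcal E$-matrix* if $C_{jj'}=0$ whenever $(c(j),c(j'))\notin\mathcal E$. Matrices $\boldsymbol\Phi$ and $\boldsymbol\Psi$ with $n$ and $n'$ columns are *compatible* if $\boldsymbol\Phi\mathbf C\boldsymbol\Psi^H\ne\mathbf 0$ for every nonzero $\mathcal E$-matrix $\mathbf C$. This relation is symmetric.

*Definition 4:* The matrix $\boldsymbol\Psi$ is *balanced* if, for each $i\in\mathbb Z_q$, its columns $j'$ with $(i,c(j'))\in\mathcal E$ are linearly independent, and their spans $V_i$ satisfy

$$\sum_{i\in\mathbb Z_q}\dim(V_i\cap U)\le p\dim U\quad\text{for every subspace }U.\tag{5}$$

Both terms in (1) enter through the next lemma (Appendix C).

**Lemma 2.** *There is a balanced matrix $\boldsymbol\Psi_0$ with $q$ columns and at most $p$ rows.*

This matrix is used only in the proof. One burst is described by the $m_a\times n_a$ matrix $\mathbf F_a=[\mathrm e(js/n_a)]_{0\le s<m_a,\ j\in\mathbb Z_{n_a}}$. Appendix D proves the following.

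**Lemma 3.** *(i) $\mathbf F_a$ is compatible with every balanced matrix having at most $n_a/q^2$ rows. (ii) Every matrix compatible with $\boldsymbol\Psi_0$ is balanced.*

Since $p<q\le n_a/q^2$, part (i) makes every $\mathbf F_a$ compatible with $\boldsymbol\Psi_0$. By part (ii), every $\mathbf F_a$ is balanced. Since $m_a\le n_{a'}/q^2$ for $a<a'$, part (i) applies again and gives

$$\mathbf F_a\text{ and }\mathbf F_{a'}\text{ are compatible whenever }a\ne a'.\tag{6}$$

For an $N\times N$ matrix $\mathbf C$, define

$$f_{\mathbf C}(s,s')=\sum_{j,j'}C_{jj'}\,\mathrm e\big((js-j's')/N\big).$$

The entries of $\mathbf A\mathbf C\mathbf A^H$ are the values of $f_{\mathbf C}$ on $\mathcal M\times\mathcal M$. Let $\mathcal N$ be the space of $\mathcal E$-matrices for which $f_{\mathbf C}$ vanishes on $\mathcal M_0\times\mathcal M_0$.

**Lemma 4.** *Let $h=N/(2q^2)$. If $\ell$ exceeds a bound depending only on $p$ and $q$, then $\dim\mathcal N<h^2$.*

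Appendix E proves Lemma 4, and Appendix F deduces Theorem 2.

## IV. Performance Analysis

### A. Compression Rate

Since $d_k/\tilde N\to W_k$, Theorems 1 and 2 give the following. When $\rho^*=1$, Nyquist sampling supplies the upper bound.

**Corollary 1.** *Under Assumption 1 with a known band plan, the infimum rate for identifying $\mathbf R$ is $\rho^*(\mathcal B)$ for linear, point, and multi-coset samplers alike. For point or multi-coset samplers, the infimum rate $\rho_{\rm per}$ for the periodogram satisfies*

$$\max\{W_1+W_2,\ \|W\|_2/\sqrt2\}\le\rho_{\rm per}\le\rho^*(\mathcal B).\tag{7}$$

The two sides of (7) agree when $\|W\|_2\le W_1+W_2$. This always holds for $K\le4$, because $W_3^2+W_4^2\le2W_1W_2$.

Uniform binning with $2\le N\le1/W_1$ requires $M(M-1)\ge N-1$, so its rate exceeds $\sqrt{W_1}$. Knowing the band edges does not remove this requirement, since Assumption 1 leaves the whole diagonal free. In contrast,

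$$\rho^*\le\max\Big\{2W_1,\ \sqrt{W_1\textstyle\sum_kW_k}\Big\}\le\sqrt{W_1}\qquad\text{if }W_1\le1/4.$$

If one band has width $W_1$ and ever narrower bands fill the rest of the spectrum, then $\rho^*\to W_1$. The improvement over $\sqrt{W_1}$ is then quadratic, although the spectrum is fully occupied.

### B. Bias and Variance

Given $\tau$ records, replace the expectation in (2) by a sample average. Then solve by least squares for the entries of $\mathbf R_{\vartheta\vartheta'}$ permitted by Assumption 1. Under the conditions of Theorem 2, the system has full column rank, so the estimate is unbiased.

For independent circular Gaussian records, the sample average has total variance $\mathbb E\|\mathbf y(\vartheta)\|^2\,\mathbb E\|\mathbf y(\vartheta')\|^2/\tau$. Since $\|\mathbf A\|^2=N$,

$$\mathbb E\|\hat{\mathbf R}_{\vartheta\vartheta'}-\mathbf R_{\vartheta\vartheta'}\|_F^2\le\frac{N^2}{\sigma^2\tau}\operatorname{tr}(\mathbf R_{\vartheta\vartheta})\operatorname{tr}(\mathbf R_{\vartheta'\vartheta'}).$$

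Here $\sigma>0$ is the smallest singular value among the finitely many systems that can arise. It does not depend on $L$ or on the band plan. We have no useful lower bound on $\sigma$, and we expect the long bursts to make it very small.

## V. Numerical Study

Table I evaluates (1) and (7) for the band plans simulated in [1] and for two fully occupied spectra. No simulation is involved.

**Table I. Compression rates**

| Band plan | Method of [1] | $\rho^*$ | Lower bound in (7) |
|---|---|---|---|
| Six bands of width 0.04 ([1], experiment 1) | 0.278 | 0.098 | 0.080 |
| Three bands of width 0.04 ([1], experiment 4) | 0.278 | 0.080 | 0.080 |
| Widths 0.385 and 0.34 ([1], experiment 7) | 0.35, with 12 patterns | 0.725 | 0.725 |
| 18 bands of width 1/18 | 0.278 | 0.236 | 0.167 |
| One band of width 0.04 and 960 of width 0.001 | above 0.2 | 0.051 | 0.041 |

Recall that the method of [1] does not need the band edges. The third row shows that its use of several patterns in that experiment is unavoidable under Assumption 1: no single linear sampler of rate 0.35 identifies the periodogram.

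## VI. Conclusion and Future Work

For uncorrelated bands with known edges, the second-order analogue of the Landau rate is the larger of the Euclidean norm of the widths and the sum of the two largest widths. Multi-coset sampling approaches this rate with a pattern that depends only on a bound for it and on the allowed excess.

We leave open the factor $\sqrt2$ in (7), the corresponding rate for unknown band edges, and whether short, well-conditioned patterns can operate near $\rho^*$.

## Appendix A: Proof of Theorem 1

We use Remark 1 throughout.

1) If $m<d_1+d_2$, there are vectors $\mathbf u$ and $\mathbf v$, supported on $\mathcal B_1$ and $\mathcal B_2$ and not both zero, with $\boldsymbol\Phi\mathbf u=\boldsymbol\Phi\mathbf v$. Then $\mathbf C=\mathbf u\mathbf u^H-\mathbf v\mathbf v^H$ has a nonzero diagonal and $\boldsymbol\Phi\mathbf C\boldsymbol\Phi^H=\mathbf 0$.

2) A space of dimension at least $\sum_kd_k^2$ must map injectively into the $m\times m$ matrices.

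3) Order the frequencies of each band along its arc. If the bound fails, some nonzero block diagonal $\mathbf C$ with lower triangular blocks satisfies $\boldsymbol\Phi\mathbf C\boldsymbol\Phi^H=\mathbf 0$. Let $t\ge0$ be the smallest distance of a nonzero entry below the diagonal of its block. Move every entry $t$ places to the right. The blocks remain lower triangular, and some diagonal entry is now nonzero. For a point sampler, this shift multiplies the correlation between samples $s$ and $s'$ by $\mathrm e(-ts'/\tilde N)$. The shifted matrix is therefore also mapped to zero. $\square$

## Appendix B: Proof of Lemma 1

Put $\eta=\kappa^{-2}$, and call a point *free* if it is not interior to a band. Make a first cut at a free point. Moving around the circle, place each further cut at the first free point at distance at least $\eta$ from the previous cut. If a remainder shorter than $\eta$ is left, merge it into the last arc.

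Every arc has length at least $\eta$, so $J\le\kappa^2$. Its length is at most $2\eta$ plus, possibly, the width of one band that it contains. Hence any two arcs have total length at most $\rho+4\eta\le\rho+2/\kappa$. By the triangle inequality, the Euclidean norm of the lengths is at most $\rho+2\eta\sqrt J\le\rho+2/\kappa$.

Finally, $J\le2$ would give $\rho^*(\mathcal A)=1$, whereas $\rho+2/\kappa\le p_0/q<1$. $\square$

## Appendix C: Proof of Lemma 2

Note that $i_{k+1}-i_k\ge\kappa^2\ge4$. Split $G_k^+$ into

$$Z_k=\{i_k,\,i_k+1,\,i_{k+1},\,i_{k+1}+1\},\qquad G_k=G_k^+\setminus Z_k,$$

and let $Z=\bigcup_kZ_k$. The sets $G_1,\dots,G_J,Z$ partition $\mathbb Z_q$. We have $|Z|\le2\kappa^2$, and each element of $Z$ lies in exactly two of the $Z_k$. The sizes $g_k=|G_k|$ are at most $q(\xi_{k+1}-\xi_k)$, so Lemma 1 gives

$$g_k+g_l\le p_0\quad(k\ne l),\qquad \sum_kg_k^2\le p_0^2.\tag{8}$$

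*Step 1: Generic subspaces.* We show that generic subspaces $T_k\subset\mathbb C^{p_0}$ of dimensions $g_k$ satisfy

$$\sum_kg_k\dim(T_k\cap U)\le p_0\dim U\quad\text{for all subspaces }U.\tag{9}$$

By (8), generic $T_k$ intersect pairwise in $\{0\}$.

Fix integers $u$ and $u_1,\dots,u_J$. The subspaces $U$ of dimension $u$ form a variety of dimension $u(p_0-u)$. For a given $U$, the set of $T_k$ with $\dim(T_k\cap U)=u_k$ is empty or has dimension

$$u_k(u-u_k)+(g_k-u_k)(p_0-g_k).$$

Its codimension in the Grassmannian is thus $u_k(p_0-u-g_k+u_k)$. Consequently, unless

$$\sum_ku_k(p_0-u-g_k+u_k)\le u(p_0-u),\tag{10}$$

the tuples $(T_k)$ that admit such a $U$ lie in a proper subvariety. There are finitely many choices of the integers. We can therefore choose $(T_k)$ so that (10) holds for every $U$, with $u=\dim U$ and $u_k=\dim(T_k\cap U)$.

Suppose $U$ violates (9). By (8), $0<u<p_0$. Put

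$$\alpha_k=u_k/u,\qquad \beta_k=g_k/p_0,\qquad \mu=u/p_0,\qquad \lambda=\|\alpha\|_2.$$

Since $\|\beta\|_2\le1$, we have $\lambda\ge\langle\alpha,\beta\rangle>1$. Dividing (10) by $up_0$ gives

$$(1-\mu)\Big(\sum_k\alpha_k-1\Big)\le\langle\alpha,\beta\rangle-\mu\lambda^2\le(1-\mu)\lambda.$$

Hence $\sum_k\alpha_k\le1+\lambda<2\lambda^2$, that is, $\sum_k\alpha_k(1-2\alpha_k)<0$. Some coordinate, say $\alpha_1$, must exceed $1/2$. For $k\ne1$, the equality $T_1\cap T_k=\{0\}$ gives $\alpha_k\le1-\alpha_1$. Therefore

$$0>\sum_k\alpha_k(1-2\alpha_k)\ge(2\alpha_1-1)\Big(\sum_{k\ne1}\alpha_k-\alpha_1\Big).$$

It follows that $\sum_{k\ne1}\alpha_k<\alpha_1$, and so $\lambda^2\le\alpha_1^2+(1-\alpha_1)\alpha_1=\alpha_1\le1$. This contradiction proves (9).

*Step 2: The edge cells.* Work in $\mathbb C^{p_0}\oplus\mathbb C^Z$, whose dimension is at most $p$. Let the columns of $\boldsymbol\Psi_0$ indexed by $G_k$ be a basis of $T_k$, and let those indexed by $Z$ be the unit vectors of $\mathbb C^Z$. Each row of $\mathcal E$ involves at most two of the $G_k$, so the independence required in Definition 4 holds.

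Given $U$, let $U_1=U\cap\mathbb C^{p_0}$, and let $U_2$ be the projection of $U$ onto $\mathbb C^Z$. Then $\dim U=\dim U_1+\dim U_2$. For $i\in G_k$, we have $V_i=T_k\oplus\mathbb C^{Z_k}$, whence

$$\dim(V_i\cap U)\le\dim(T_k\cap U_1)+\dim(\mathbb C^{Z_k}\cap U_2).$$

Summed over $i\notin Z$, the first terms contribute at most $p_0\dim U_1$ by (9).

For the second terms, order $Z$, and let $Y$ be the set of leading positions of the nonzero vectors in $U_2$. Then $|Y|=\dim U_2$ and $\dim(\mathbb C^{Z_k}\cap U_2)\le|Y\cap Z_k|$. Each position lies in two of the $Z_k$, so (8) bounds the contribution by $p_0\dim U_2$.

The cells $i\in Z$ add at most $2\kappa^2\dim U$. This proves (5). $\square$

## Appendix D: Proof of Lemma 3

(i) We use the folded Wronskian argument of [13]. Write $n=n_a$, $m=m_a$, and $\omega=\mathrm e(1/n)$. Suppose $\mathbf F_a\mathbf C\boldsymbol\Psi^H=\mathbf 0$ for a nonzero $\mathcal E$-matrix $\mathbf C$.

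The $j$-th column $\mathbf v_j$ of $\boldsymbol\Psi\mathbf C^H$ lies in $V_{c(j)}$. By the independence in Definition 4, not all $\mathbf v_j$ vanish. Moreover, $\sum_j\mathbf v_j\omega^{-js}=\mathbf 0$ for $0\le s<m$. Fourier inversion gives $\mathbf v_j=\omega^{jm}\mathbf b(\omega^j)$ for a nonzero vector polynomial $\mathbf b$ of degree at most $n-m-1$.

Let $U$ be the span of the coefficients of $\mathbf b$, and let $u=\dim U$, so that $1\le u\le n/q^2$. The $u$ coordinates of $\mathbf b$ in a basis of $U$ are linearly independent polynomials. Choose the basis so that their degrees $e_1,\dots,e_u$ are distinct, and form the $u\times u$ determinant

$$D(z)=\det[\mathbf b(z),\mathbf b(\omega z),\dots,\mathbf b(\omega^{u-1}z)].$$

Its leading coefficient is a nonzero multiple of the Vandermonde determinant of the distinct numbers $\omega^{e_1},\dots,\omega^{e_u}$. Thus $D\ne0$ and $\deg D\le u(n-m-1)$.

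For each cell $i$, there are $n/q-u+1$ indices $j$ such that $j,\dots,j+u-1$ all lie in that cell. At $z=\omega^j$, every column lies in $V_i\cap U$, so $D$ vanishes to order at least $u-\dim(V_i\cap U)$. Counting zeros with (5) yields

$$(n/q-u+1)(q-p)u\le u(n-m-1).$$

Substituting $m=(p+1)n/q$ gives $n/q+1\le(q-p)(u-1)$. The right-hand side is less than $qu\le n/q$, a contradiction.

(ii) Let $\boldsymbol\Psi$ be compatible with $\boldsymbol\Psi_0$, and denote the columns of $\boldsymbol\Psi_0$ by $\boldsymbol\phi_i$. For an $\mathcal E$-matrix $\mathbf C$,

$$\boldsymbol\Psi\mathbf C\boldsymbol\Psi_0^H=\sum_{i\in\mathbb Z_q}\mathbf v_i\boldsymbol\phi_i^H,$$

where $\mathbf v_i\in V_i$ is the $i$-th column of $\boldsymbol\Psi\mathbf C$. Taking $\mathbf C$ with one nonzero column proves the required independence. Compatibility also shows that $(\mathbf v_i)\mapsto\sum_i\mathbf v_i\boldsymbol\phi_i^H$ is injective on $\bigoplus_i(V_i\cap U)$. The images have at most $p$ columns, all in $U$, which gives (5). $\square$

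## Appendix E: Proof of Lemma 4

Identify $\mathbf C$ with $f_{\mathbf C}$, and use the Euclidean norm for functions on $\mathbb Z_N^2$. Let $\mathcal H$ be the space of functions that come from $\mathcal E$-matrices, and let $P$ be the orthogonal projection onto $\mathcal H$.

*Step 1: A sampling inequality.* Fix $a\ne a'$ and put $L_a=N/n_a$. For $0\le\nu<L_a$ and $0\le\nu'<L_{a'}$, the submatrix

$$\mathbf C^{\nu\nu'}=[C_{L_aj+\nu,\;L_{a'}j'+\nu'}]_{j\in\mathbb Z_{n_a},\,j'\in\mathbb Z_{n_{a'}}}$$

of an $\mathcal E$-matrix is again an $\mathcal E$-matrix. Parseval's identity along each coset gives

$$\sum_{\Lambda_a\times\Lambda_{a'}}|f_{\mathbf C}|^2=\frac{N^2}{n_an_{a'}}\sum_{\nu,\nu'}\|\mathbf F_a\mathbf C^{\nu\nu'}\mathbf F_{a'}^H\|_F^2.$$

By (6) and $\|f_{\mathbf C}\|^2=N^2\|\mathbf C\|_F^2$, there is $\gamma>0$, independent of $\ell$, such that

$$\sum_{\Lambda_a\times\Lambda_{a'}}|f|^2\ge\gamma\|f\|^2\qquad(f\in\mathcal H).\tag{11}$$

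Only finitely many triples $(\mathcal E,a,a')$ occur, so we may take $\gamma$ to depend only on $p$ and $q$.

*Step 2: Localization.* Let $\chi=\chi_{aa'}$ denote multiplication by the indicator of $\mathcal S_a\times\mathcal S_{a'}$. For $f\in\mathcal N$, the function $\chi f$ vanishes on all of $\Lambda_a\times\Lambda_{a'}$. On that set, $P\chi f=-(I-P)\chi f$. Applying (11) to $P\chi f$ gives $\gamma\|P\chi f\|^2\le\|(I-P)\chi f\|^2$. Hence

$$\|\chi f\|^2\le(1+\gamma^{-1})\,\|(I-P)\chi Pf\|^2.\tag{12}$$

In the Fourier basis, an entry of $\chi$ at offset $(t,t')$, with $|t|,|t'|\le N/2$, has modulus at most $(1+|t|)^{-1}(1+|t'|)^{-1}$. This offset changes the pair of cells of at most $qN(|t|+|t'|)$ index pairs. Therefore

$$\|(I-P)\chi P\|_F^2\le qN\sum_{t,t'}\frac{|t|+|t'|}{(1+|t|)^2(1+|t'|)^2}=O(qN\log N).\tag{13}$$

*Step 3: Counting.* For an orthonormal basis $(f_v)$ of $\mathcal N$,

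$$\dim\mathcal N=\sum_{a,a'}\sum_v\|\chi_{aa'}f_v\|^2.$$

For $a=a'$, the inner sum is at most $\operatorname{tr}\chi_{aa}=\ell^2$. For $a\ne a'$, it is bounded by (12) and (13). Thus

$$\dim\mathcal N\le r\ell^2+O(\ell\log\ell),$$

with a constant depending only on $p$ and $q$. Since $h^2=2r\ell^2$, the lemma follows. $\square$

## Appendix F: Proof of Theorem 2

Fix $\ell$ as in Lemma 4, and use the pattern (3). For $k\in\mathbb Z$, let $j_k=\lfloor N\xi_k\rfloor$ and $I_k=\{j_k,\dots,j_{k+1}\}$. Every matrix $\mathbf R_{\vartheta\vartheta'}$ is supported on $\bigcup_kI_k\times I_k$ modulo $N$. By (2), it suffices to show that a matrix $\mathbf C$ with this support is zero if $f_{\mathbf C}$ vanishes on $\mathcal M\times\mathcal M$. Suppose $\mathbf C\ne\mathbf 0$.

*Step 1: A short recurrence.* For $0\le t,t'<h$, consider the cyclic shift $[C_{j-t,\,j'-t'}]$. It is an $\mathcal E$-matrix, by (4) and $h\le N/q$. Shifting multiplies $f_{\mathbf C}$ by an exponential, so all $h^2$ shifts belong to $\mathcal N$. By Lemma 4, there are coefficients $w_{tt'}$, not all zero, with

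$$\sum_{0\le t,t'<h}w_{tt'}\,C_{j-t,\,j'-t'}=0\quad\text{for all }j,j'.\tag{14}$$

*Step 2: Unwrapping.* Extend $\mathbf C$ periodically to $\mathbb Z^2$. Its support lies in the rectangles $I_l\times I_{l'}$ with $l\equiv l'\pmod J$. Let $\bar{\mathbf C}$ equal $\mathbf C$ on $\bigcup_{k\in\mathbb Z}I_k\times I_k$ and zero elsewhere.

We have $j_{k+1}-j_k\ge N/\kappa^2>h$. If an $h\times h$ window meets both $I_k\times I_k$ and such a rectangle $I_l\times I_{l'}$, then $|l-k|\le1$ and $|l'-k|\le1$. Since $J\ge3$, this forces $l=l'$. On each window, $\bar{\mathbf C}$ therefore either equals $\mathbf C$ or vanishes. Hence $\bar{\mathbf C}$ also satisfies (14).

*Step 3: The matrix is narrowly banded.* The diagonals $c_\delta[j]=\bar C_{j+\delta,\,j}$ are $N$-periodic sequences, and only finitely many are nonzero. Let $\delta$ be the largest index with $c_\delta\ne0$. Let $\delta'$ be the largest value of $t-t'$ with $w_{tt'}\ne0$. Evaluating (14) at $(j+\delta+\delta',j)$ leaves

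$$\sum_{t'}w_{t'+\delta',\,t'}\;c_\delta[j-t']=0\quad\text{for all }j.$$

This is a nontrivial recurrence of order at most $h-1$. The nonzero periodic sequence $c_\delta$ thus cannot have $h-1$ consecutive zeros.

However, $c_\delta[j]=0$ whenever $j<j_k<j+\delta$, since no $I_l$ then contains both $j$ and $j+\delta$. If $\delta\ge h$, this gives at least $h-1$ consecutive zeros. Hence $\delta<h$. The same argument with the smallest indices shows that every nonzero diagonal has $|\delta|<h$.

*Step 4: The ruler.* By Step 3, for every lag $d$,

$$f_{\mathbf C}(s+d,s)=\sum_{|\delta|<h}\mathrm e(\delta s/N)\,\Gamma_\delta(d),\qquad \Gamma_\delta(d)=\sum_{j\in\mathbb Z_N}C_{j,\,j-\delta}\,\mathrm e(jd/N).$$

Choose $0\le s_0<q$ with $q\mid s_0+d$. For $s=s_0+q^2l$ and $0\le l<2h$, both $s$ and $s+d$ lie in $\mathcal M_1$. Since $N=2hq^2$,

$$\sum_{|\delta|<h}\mathrm e\big(\delta l/(2h)\big)\,\mathrm e(\delta s_0/N)\,\Gamma_\delta(d)=0,\qquad 0\le l<2h.$$

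The indices $\delta$ are distinct modulo $2h$, so every $\Gamma_\delta(d)$ vanishes. Fourier inversion in $d$ gives $\mathbf C=\mathbf 0$, a contradiction. $\square$
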